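\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hR}{\hat{\mathcal{R}}_n}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\lap}{\lessapprox}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Depth Needed by Gradient Descent\\ for a Deep Neural Network Model with Skip-connections}
\author{Claude}
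\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
E, Ma, Wang and Wu proved that gradient descent (GD) trains a fixed-width network with skip-connections at the rate $e^{-L\lambda_nt/2}$ if its depth $L$ is at least of order $\lambda_n^{-3}$, where $\lambda_n$ is the smallest eigenvalue of the kernel matrix. We determine the optimal exponent in this theorem. Depth of order $\lambda_n^{-3/2}$ suffices for every Lipschitz activation and every training set. Conversely, for the leaky ReLU there are training sets on which the rate fails, with probability tending to one, at a depth smaller only by a power of $\ln(1/\lambda_n)$. There the network is provably slower than its own random feature model, because of an instability of the middle layers. We also prove a generalization bound with no dependence on $\lambda_n$, and convergence of discrete GD with step size of order $1/L$.
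\end{abstract}

\section{Introduction}
We study two questions about gradient descent (GD) for networks that are over-parametrized only through their depth:
\begin{enumerate}
\item How many layers does GD need in order to reduce the empirical risk at the rate predicted by the kernel of the initialization?
\item What goes wrong when there are fewer layers?
\end{enumerate}
We work with the model of E, Ma, Wang and Wu \cite{EMWW}. Their Theorem~3.2 gives the rate $e^{-L\lambda_nt/2}$ with probability $1-\delta$, provided that
\begin{equation}\label{old}
L\gtrsim\max\{\lambda_n^{-2}\ln(n^2/\delta),\ \lambda_n^{-3}\}.
\end{equation}
Here $L$ is the depth, $n$ is the sample size, and $\lambda_n\le1/n$ is the smallest eigenvalue of the kernel matrix. Our answer to the first question is $\lambda_n^{-3/2}$, up to logarithmic factors in the worst case. Our answer to the second is that the hidden states can become large, and can then drive the kinks of the activation away from the place where they are needed.

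To our knowledge \eqref{old} has not been improved for this model. Most later work reduces the \emph{width} needed for convergence \cite{ZG,OS,SY,Ng,LLY}, and the width there still grows with $n$. For very deep residual networks, convergence is known for nearly orthogonal data \cite{CRX}, for width linear in $n$ and small labels \cite{MWSB}, and for small initial risk \cite{BPV}. Chizat \cite{Ch} showed that depth plays the role of width over a fixed number of GD steps. On the negative side, Holzm\"uller and Steinwart \cite{HS} showed that GD can fail for two-layer ReLU networks because the kinks move too little. In our example they move too much, through a mechanism that requires depth.

\subsection{The motivation}
The following heuristic explains the exponent. The network adds up the outputs of $L$ blocks with outer weights $a_l$. Block $l$ also reads the current partial sum $y_l$ through a weight $r_l$. Fitting general labels requires $\|a\|^2\approx1/(L\lambda_n)$. The full sum is of order one, but a partial sum can be as large as $\sqrt L\|a\|$. The gradient with respect to $r$ can therefore have size $\sqrt L\|a\|^2$. This should be compared with $\sqrt{L\lambda_n}$, the smallest singular value of the feature matrix. The two agree when $L\approx\lambda_n^{-3/2}$.

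One might expect this estimate to be wasteful, since the partial sums stay bounded along the GD path of the random feature model. That path, however, can be unstable. A bulge in the profile $l\mapsto y_l$ drives $r$. Back-propagation through $r$ then makes the updates of $a_l$ depend on $l$, which enlarges the bulge. Our lower bound follows this feedback loop rigorously.

\subsection{Our contribution}
\begin{itemize}
\item We replace \eqref{old} by $L\gtrsim\max\{\lambda_n^{-1}\ln(1/\delta),\lambda_n^{-3/2}\}$, with a better bound for regular labels. In discrete time we allow steps of order $1/L$ instead of $\lambda_n/L$.
\item We prove that the exponent $3/2$ cannot be lowered, even for eight points on the circle and the leaky ReLU. This is the main part of the paper.
\item For the target functions considered in \cite{EMWW}, we obtain population risk $O(n^{-1/2})$ at depth $\sqrt n$, and $O(n^{-1}\ln n)$ at depth $n$. In \cite{EMWW} the first rate requires $L\gtrsim\lambda_n^{-3}\ge n^3$.
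\end{itemize}
The upper bounds follow the lazy training approach \cite{DZPS,COB}. The use of the matrix Chernoff bound is as in \cite{OS,SY}, and the comparison with a fixed reference parameter is as in \cite{JT} and \cite[Lemma~6.2]{EMWW}. The gain comes from linearizing on a Euclidean ball, with no bound on individual layers. The new ingredient in the lower bound is the analysis of the instability.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and in a hypothesis $L\gtrsim X$ the constant is sufficiently large. On $\RR^n$ we use $\ip uv=\frac1n\sum_iu_iv_i$ and the associated norm $|\cdot|_n$. A function of the input is identified with its vector of values on the training set. Products of such vectors are entrywise.

\subsection{Problem setup}
The data satisfy $x_i\in\RR^d$, $\|x_i\|=1$ and $|y_i^*|\le1$. The residual is $e=f-y^*$ and the empirical risk is $\hR=\frac12|e|_n^2$.

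\paragraph{The network.} Let $z_1=x$, $y_1=0$, and for $1\le l\le L$,
\begin{equation}\label{net}
u_l=B_lz_l+r_ly_l,\quad g_l=\sigma(u_l),\quad z_{l+1}=x+C_lg_l,\quad y_{l+1}=y_l+a_l^Tg_l .
\end{equation}
The output is $f(x;\Theta)=y_{L+1}$. All of $a_l,r_l\in\RR^m$, $B_l\in\RR^{m\times d}$ and $C_l\in\RR^{d\times m}$ are trained. We set $C_0=0$, and we drop the index $l$ for quantities stacked over the layers. The activation is $1$-Lipschitz with $\sigma(0)=0$. This is the model of \cite{EMWW}, whose depth parameter is our $L+1$.

\paragraph{Initialization.} As in \cite{EMWW}, $a$, $r$ and $C$ vanish at $\Theta_0$, and the rows of the matrices $\sqrt mB_l(0)$ are independent with the uniform law $\pi_0$ on the unit sphere. Put $u_l^0=B_l(0)x$ and $\phi_l=\sigma(u^0_l)$. The random feature model is $\tilde f(x;a)=a^T\phi(x)$. Its vector of training values is denoted by $\Phi a$, and $\Phi^*v=\frac1n\sum_iv_i\phi(x_i)$ is the adjoint. Note that $\|\phi_l\|\le1$ and $\|\phi\|\le\sqrt L$.

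\paragraph{Gradient descent.} Back-propagation starts from $\alpha_{L+1}=1$, $p_{L+1}=0$ and reads
\begin{gather}
p_l=\Sigma_l\big(a_l\alpha_{l+1}+C_l^TB_{l+1}^Tp_{l+1}\big),\qquad \alpha_l=\alpha_{l+1}+r_l^Tp_l,\label{back}\\
\nabla_{a_l}f=\alpha_{l+1}g_l,\quad\nabla_{r_l}f=p_ly_l,\quad\nabla_{B_l}f=p_lz_l^T,\quad\nabla_{C_l}f=B_{l+1}^Tp_{l+1}g_l^T,\label{grad}
\end{gather}
where $\Sigma_l=\operatorname{diag}\sigma'(u_l)$. For nonsmooth $\sigma$ we allow any slopes in the Clarke subdifferential, and any convex combination of the resulting vectors $\nabla f$. In that case $\alpha_l,p_l,\Sigma_l$ denote the averaged quantities. The formulas \eqref{grad} and the second relation in \eqref{back} remain valid. Estimates that use the first relation are proved for each choice of slopes and then averaged.

A \emph{GD path} is a locally absolutely continuous solution of $\dot\Theta=-\nabla\hR=-\ip e{\nabla f}$ starting at $\Theta_0$, with choices that are measurable in $t$. Such paths exist and continue as long as they are bounded \cite{Fi}. Our results hold for every GD path. If $\sigma$ is $C^1$ outside a finite set, then
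\begin{equation}\label{energy}
\frac{d}{dt}\hR=-\|\dot\Theta\|^2,\qquad\text{and so}\qquad\|\Theta_{t'}-\Theta_t\|^2\le(t'-t)\hR(\Theta_t)\quad(t\le t').
\end{equation}
Indeed, the derivative of a pre-activation vanishes for almost every time at which it sits at a kink, so the chain rule holds for any choice of slopes.

\subsection{Assumption on the input data}
Let $\sigma_m(u)=\sqrt m\,\sigma(u/\sqrt m)$ and
\[
k_0(x,x')=\EE_{b\sim\pi_0}[\sigma_m(b^Tx)\sigma_m(b^Tx')],\qquad K_{ij}=\tfrac1nk_0(x_i,x_j).
\]
This is the kernel of \cite{EMWW} when $m=1$ or $\sigma$ is positively homogeneous. In the other cases the rescaling is needed in order to have $\EE\Phi\Phi^*=LK$.

\begin{assumption}\label{ass}
$\lambda_n:=\lambda_{\min}(K)>0$.
\end{assumption}
We measure the labels by $\Gamma^2=\max\{1,\ip{y^*}{K^{-1}y^*}\}$. Always $\Gamma^2\le1/\lambda_n$.

\section{The main results}
\begin{theorem}[Optimization]\label{thm:opt}
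Let Assumption~\ref{ass} hold, let $\delta\in(0,1)$, and suppose that
\begin{equation}\label{new}
L\gtrsim\max\Big\{\frac{\ln(n/\delta)}{m\lambda_n},\ \frac{\Gamma^2}{\sqrt{\lambda_n}}\Big\}.
\end{equation}
Then with probability at least $1-\delta$, every GD path satisfies, for all $t\ge0$,
\[
\hR(\Theta_t)\le e^{-L\lambda_nt}\hR(\Theta_0),\qquad\|\Theta_t-\Theta_0\|\le6\Gamma/\sqrt L .
\]
In particular, $L\gtrsim\max\{(m\lambda_n)^{-1}\ln(1/\delta),\lambda_n^{-3/2}\}$ suffices for all labels.
\end{theorem}
The last sentence uses $\ln n\le\sqrt n\le\lambda_n^{-1/2}$. The next theorem shows that the exponent is optimal.

\begin{theorem}[Lower bound]\label{thm:low}
Let $d=2$, $m=1$, $n=8$ and $\sigma(u)=\max\{u,u/2\}$. For every $p\ge2$ there are a constant $q$, a sequence of training sets with $0<\lambda_n\to0$, and depths
\[
L\ge\lambda_n^{-3/2}\ln^{-q}(1/\lambda_n),
\]
such that with probability tending to one, every GD path satisfies
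\[
\hR(\Theta_t)\ge\ln^{-q}(1/\lambda_n)\qquad\text{for all }\ t\le\frac{\ln^p(1/\lambda_n)}{L\lambda_n}.
\]
\end{theorem}

\begin{remark}
Hence for no $\beta<3/2$ does the condition $L\gtrsim\lambda_n^{-\beta}$ imply a bound $\hR(\Theta_t)\le Ce^{-cL\lambda_nt}$, whatever the constants $C,c>0$. In the same examples GD for the random feature model has risk at most $e^{-L\lambda_nt}$, by Lemma~\ref{lem:gram}. The slowdown is thus caused by training the inner weights.
\end{remark}

The third result does not need Assumption~\ref{ass}. Let $\mathcal R(\Theta)=\frac12\EE_x(f(x;\Theta)-f^*(x))^2$.

\begin{theorem}[Generalization]\label{thm:gen}
Let $\sigma$ be $C^1$ outside a finite set. Let the inputs be i.i.d.\ and $y_i^*=f^*(x_i)$, where $f^*(x)=\EE_{b\sim\pi_0}[\psi(b)\sigma_m(b^Tx)]$ with $|\psi|\le\gamma$ and $\gamma\ge1$. Put $\iota=\ln(e/\delta)$ and suppose that $L\gtrsim\gamma^4\iota^2$. Then with probability at least $1-\delta$ over the sample and the initialization,
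\[
\mathcal R(\Theta_t)\lesssim\gamma^2\Big(\frac1{Lt}+\frac\iota L+\frac{\iota\ln(en/\delta)}n\Big)\qquad\text{for all }t\in(0,1].
\]
\end{theorem}

\section{Landscape around the initialization}
Let $L^{-1/2}\le\rho\le1/8$ and $\cI_\rho=\{\Theta:\|\Theta-\Theta_0\|\le\rho\}$. On this ball $\|B_l\|\le2$. In this section $\|x\|=1$.

\subsection{Forward stability}
\begin{proposition}\label{pro:fwd}
For $\Theta,\Theta'\in\cI_\rho$ we have $\|u-u^0\|\lesssim\sqrt L\rho^2$, $\|g\|\lesssim\sqrt L$, and
\[
\max_l\{\|g_l\|,\|z_l\|,|y_l|\}\lesssim\sqrt L\rho,\qquad\|u(x;\Theta)-u(x;\Theta')\|\lesssim\sqrt L\rho\,\|\Theta-\Theta'\| .
\]
\end{proposition}
\begin{proof}
Let $U=\|u-u^0\|$. Then $\|g_l\|\le1+U$, $\|g\|\le\sqrt L+U$ and $|y_l|\le\rho\|g\|$. The identity
\begin{equation}\label{du}
u_l-u_l^0=(B_l-B_l(0))x+B_lC_{l-1}g_{l-1}+r_ly_l
\end{equation}
gives $U\le\rho+2\rho(1+U)+\rho^2(\sqrt L+U)$. Since $1\le\sqrt L\rho$, all claims but the last follow.

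For the last, let $\Delta=\|\Theta-\Theta'\|$ and mark quantities at $\Theta'$ by a prime. We have $|y_l-y_l'|\le\Delta\|g'\|+\rho\|u-u'\|$. Subtracting the two versions of \eqref{du} yields
\[
\|u-u'\|\le O(\sqrt L\rho\Delta)+(2\rho+\rho^2)\|u-u'\|.\qedhere
\]
\end{proof}

\subsection{Backward stability}
\begin{proposition}\label{pro:bwd}
On $\cI_\rho$ we have $\|p\|\lesssim\rho$ and $\max_l|\alpha_l-1|\lesssim\rho^2$.
\end{proposition}
\begin{proof}
By \eqref{back}, $\|p\|\le\rho\max_l|\alpha_l|+2\rho\|p\|$ and $\max_l|\alpha_l-1|\le\rho\|p\|$.
\end{proof}

\subsection{Bounding the gradients}
We regard $\phi$ and $\Phi^*v$ as parameter vectors whose components outside $a$ vanish.

\begin{lemma}\label{lem:lin}
There is an absolute constant $c_0$ such that, with $\nu=c_0\sqrt L\rho^2$, the following hold on $\cI_\rho$.
\begin{enumerate}
\item[(i)] $\|\nabla f-\phi\|\le\nu$, the difference $f-\tilde f$ is $\nu$-Lipschitz in $\Theta$, and $|f-\tilde f|\le\nu\rho$.
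\item[(ii)] If $\|a^*\|\le\rho$ and $\Theta^*=\Theta_0+a^*$, then
\[
2\nabla\hR(\Theta)^T(\Theta-\Theta^*)\ge|e|_n^2-\big(|\Phi a^*-y^*|_n+3\nu\rho\big)^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The gradient bound follows by inserting the two propositions in \eqref{grad}. The increment of $f-\tilde f$ from $\Theta'$ to $\Theta$ is $(a-a')^T(g'-\phi)+a^T(g-g')$, which is $O(\sqrt L\rho^2\|\Theta-\Theta'\|)$. Also $f=\tilde f$ at $\Theta_0$. This proves (i). By (i), the vector $\nabla f^T(\Theta-\Theta^*)$ differs from $e$ by at most $|\Phi a^*-y^*|_n+3\nu\rho$ in the norm $|\cdot|_n$. Taking the inner product with $e$ gives (ii).
\end{proof}

\begin{lemma}\label{lem:gram}
With probability at least $1-ne^{-mL\lambda_n/32}$, we have $\|\Phi^*v\|^2\ge\frac34L\ip v{Kv}$ for all $v$.
\end{lemma}
\begin{proof}
The matrix $K^{-1/2}\Phi\Phi^*K^{-1/2}$ has mean $LI$. It is a sum of independent positive semidefinite matrices of operator norm at most $R=1/(m\lambda_n)$. By the matrix Chernoff bound \cite{Tr}, such a sum has an eigenvalue below $(1-s)L$ with probability at most $ne^{-s^2L/(2R)}$. Take $s=1/4$.
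\end{proof}

\section{Optimization}\label{sec:opt}
\paragraph{Proof of Theorem~\ref{thm:opt}.}
We work on the event of Lemma~\ref{lem:gram} and take $\rho=10\Gamma/\sqrt L$. By \eqref{new}, $\rho\le1/8$ and $\nu\le\sqrt{L\lambda_n}/100$. Put $W=\|\Phi^*e\|\ge\sqrt{3L\lambda_n/4}\,|e|_n$. On $\cI_\rho$ we have $\|\nabla\hR-\Phi^*e\|\le\nu|e|_n\le W/80$, and therefore
\begin{equation}\label{coer}
\|\nabla\hR\|\le1.02\,W,\qquad(\Phi^*e)^T\nabla\hR-\nu|e|_n\|\nabla\hR\|\ge0.9\,W^2 .
\end{equation}
While the path is in $\cI_\rho$, Lemma~\ref{lem:lin}(i) gives $|\dot e-\Phi\dot a|_n\le\nu\|\dot\Theta\|$. Hence
\begin{equation}\label{decay}
\frac d{dt}\hR\le-0.9\,W^2\le-L\lambda_n\hR,\qquad\|\dot\Theta\|\le-\frac2{\sqrt{L\lambda_n}}\frac d{dt}|e|_n .
\end{equation}

We now check that the path stays in the ball. The vector $a^*=\Phi^*(\Phi\Phi^*)^{-1}y^*$ satisfies $\Phi a^*=y^*$ and $\|a^*\|^2\le\frac43\Gamma^2/L$. Before the exit time, and for $t\le t_1=1/(L\lambda_n)$, Lemma~\ref{lem:lin}(ii) gives
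\begin{equation}\label{comp}
\|\Theta_t-\Theta^*\|^2+\int_0^t|e|_n^2\le\|a^*\|^2+9\nu^2\rho^2t\le2\Gamma^2/L .
\end{equation}
Thus $\|\Theta_t-\Theta_0\|\le3\Gamma/\sqrt L$ up to time $t_1$. Since $|e|_n$ decreases, $|e(t_1)|_n^2\le2\Gamma^2\lambda_n$. By \eqref{decay}, the path after $t_1$ has length at most $3\Gamma/\sqrt L$. So it never reaches the boundary of $\cI_\rho$. \qed

\section{Generalization}
\paragraph{Proof of Theorem~\ref{thm:gen}.}
As in \cite[Theorem~6.1]{EMWW}, give the neuron with initial row $b/\sqrt m$ the coefficient $\psi(b)/(\sqrt mL)$. This defines $a^*$ with $\|a^*\|\le\gamma/\sqrt L$. For any input distribution, the $L^2$ norm of $\tilde f(\cdot;a^*)-f^*$ has mean at most $\gamma/\sqrt{mL}$. It changes by at most $2\gamma/(mL)$ when one row is changed. By McDiarmid's inequality, with probability $1-\delta/2$ its square is $O(\gamma^2\iota/L)$ for both the empirical and the true distribution.

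Take $\rho^2=c\gamma^2\iota/L$ with $c$ a large constant. The hypothesis on $L$ gives $\rho\le1/8$ and $\nu\le1/30$. By Lemma~\ref{lem:lin}(ii), for $t\le1$ and before the exit time,
\[
\|\Theta_t-\Theta^*\|^2+\int_0^t|e|_n^2\le\gamma^2/L+t\rho^2/20\le\rho^2/9 .
\]
So the path stays in $\cI_\rho$. Monotonicity of $|e|_n$ and the bound $|f-\tilde f|\le\rho$ give
\[
|\Phi(a-a^*)|_n^2\lesssim\gamma^2/(Lt)+\rho^2 .
\]
Rudi, Canas and Rosasco \cite[Section~3]{RCR} proved the following for $n$ i.i.d.\ vectors $X_i$ in the unit ball of a Hilbert space. With probability $1-\delta/2$, for all $h$,
\[
\EE(h^TX)^2\le\frac2n\sum_i(h^TX_i)^2+O\Big(\frac{\ln(en/\delta)}n\Big)\|h\|^2 .
\]
Apply this with $X=\phi(x)/\sqrt L$ and $h=\sqrt L(a-a^*)$, for which $\|h\|^2\lesssim\gamma^2\iota$. The triangle inequality finishes the proof. \qed

\section{Discrete time analysis}
\begin{theorem}
Under the hypotheses of Theorem~\ref{thm:opt}, let $\Theta_{k+1}=\Theta_k-\eta\nabla\hR(\Theta_k)$ with $0<\eta\le1/(4L)$. With probability at least $1-\delta$, $\hR(\Theta_k)\le(1-\eta L\lambda_n)^k\hR(\Theta_0)$ for all $k$.
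\end{theorem}
Halving the risk thus takes $O(\lambda_n^{-1})$ steps, compared with $O(\lambda_n^{-2})$ in \cite[Theorem~7.1]{EMWW}.

\begin{proof}
We keep the notation of Section~\ref{sec:opt}. We show by induction that $\|\Theta_k-\Theta_0\|\le6\Gamma/\sqrt L$ and $|e_k|_n\le1$. These bounds imply that the next step $\Delta_k$ has length at most $1/\sqrt L$, so $\Theta_{k+1}\in\cI_\rho$. By Lemma~\ref{lem:lin}(i) and \eqref{coer},
\[
\hR(\Theta_{k+1})-\hR(\Theta_k)\le-0.9\,\eta W^2+\tfrac12(\sqrt L+\nu)^2(1.02\,\eta W)^2\le-\tfrac34\eta W^2 .
\]
This gives the rate. It also gives $\|\Delta_k\|\le2(|e_k|_n-|e_{k+1}|_n)/\sqrt{L\lambda_n}$ and $\sum_{j\le k}\|\Delta_j\|^2\le1/(5L)$. Let $k_1=\lceil1/(\eta L\lambda_n)\rceil$, so that $\eta k_1\le2/(L\lambda_n)$. For $k<k_1$, the discrete form of \eqref{comp} is
\[
\|\Theta_{k+1}-\Theta^*\|^2+\eta\sum_{j\le k}|e_j|_n^2\le\|a^*\|^2+9\nu^2\rho^2\eta k_1+\frac1{5L}\le\frac{2\Gamma^2}L .
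\]
As before, the iterates up to $k_1$ lie within $3\Gamma/\sqrt L$ of $\Theta_0$, and the later steps have total length at most $3\Gamma/\sqrt L$.
\end{proof}

\section{The lower bound}
We now prove Theorem~\ref{thm:low}. The inputs form two antipodal clusters. Fitting the first cluster excites the instability, which removes most kinks from the much narrower second cluster. The risk then becomes small. What remains requires negative curvature on the second cluster, while all nearby neurons have positive outer weights. By \eqref{energy}, a path with small risk needs a long time to change this.

Write $b_l\in\RR^2$ for the only row of $B_l$. Fix a large constant $N$, let $w\to0$, and put
\[
\ell=\ln(1/w),\qquad\eps=\ell^{-N},\qquad\zeta=\eps^{11}w,\qquad\tau=\eps^{23}.
\]
We write $X\lap Y$ or $X=\tO(Y)$ if $|X|\le\ell^cY$ for all small $w$, where $c$ is an absolute constant \emph{independent of $N$}. We take $N$ so large that every term $\tO(\eps^{1/2})$ below is $o(1)$. Any positive power of $w$ is smaller than any fixed power of $\eps$.

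\subsection{The data and the reference model}
The inputs are
\[
x_k=(\cos kw,\sin kw)\quad(|k|\le2),\qquad x_k'=-(\cos k\zeta,\sin k\zeta)\quad(|k|\le1).
\]
A vector $v\in\RR^8$ has corresponding entries $v_k$ and $v_k'$. Let $\one$ and $\one'$ be the indicators of the two clusters, and let $\cD v=v_1'+v_{-1}'-2v_0'$. The next lemma is proved in Appendix~\ref{app:K}.

\begin{lemma}\label{lem:K}
We have $\zeta^3\lesssim\lambda_n\lesssim\zeta^2$, and $|v|_n\lesssim w^{-3/2}\ip v{Kv}^{1/2}+|\cD v|$ for all $v$.
\end{lemma}

Call $v$ \emph{even} if $v_k=v_{-k}$ and all $v_k'=0$. For even $v$ put
\[
G_v(\kappa)=\tfrac18\sum_{|k|\le2}v_k\,\sigma(\kappa+k).
\]
Let $V$ be the plane of even vectors with zero sum. For $v\in V$, the function $G_v$ is even, is piecewise linear with integer knots, and vanishes for $|\kappa|\ge2$. In the coordinates $P=16G_v(0)$ and $Q=16G_v(1)$ we have $(v_0,v_1,v_2)=(2Q-2P,\,P-2Q,\,Q)$.

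Let $\cH=L^2([-3,3],d\kappa/\pi)$, and define the operator $M$ on $V$ by $\ip v{M\tilde v}=\ip{G_v}{G_{\tilde v}}_\cH$. Its Rayleigh quotient is a positive multiple of
\[
\frac{P^2+PQ+2Q^2}{3P^2-8PQ+7Q^2}.
\]
This is largest at $P/Q=(1+\sqrt{254})/11$ and smallest at $P/Q=(1-\sqrt{254})/11$. So $M$ has eigenvalues $\mu_1>\mu_2>0$, with eigenvectors $v^{(1)},v^{(2)}$ whose coordinates satisfy $Q_1,Q_2>0$ and $P_1>0>P_2$. We scale them so that their entries are at most $1/4$ in size and $P_1/\mu_1+P_2/\mu_2>0$.

The labels on the first cluster are given by $\frac12\one+v^{(1)}+v^{(2)}$. The label of $x_0'$ is $\tau$ and those of $x'_{\pm1}$ are $0$. Thus $\cD y^*=-2\tau$.

For $\theta\ge0$ define the reference quantities
\begin{gather*}
v(\theta)=e^{-\mu_1\theta}v^{(1)}+e^{-\mu_2\theta}v^{(2)},\qquad F(\theta)=\tfrac12\one+v(0)-v(\theta),\\
A(\theta,\kappa)=\int_0^\theta G_{v(\theta')}(\kappa)\,d\theta',\qquad H=A\,G'_{v},\qquad H^\sharp=A\,G'_{vF}.
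\end{gather*}
We regard $H(\theta)$ and $H^\sharp(\theta)$ as elements of $\cH$. The curve $e^{\mu_2\theta}H(\theta)/(1-e^{-\theta})$ is smooth on $[0,\infty)$ and its derivative decays exponentially. Because $Q_1,Q_2>0$, its absolute value is $\gtrsim2-|\kappa|$ on $1<|\kappa|<2$. With $\hat H=H/\|H\|$, it follows that
\begin{equation}\label{H}
\|H\|\asymp\min\{\theta,1\}e^{-\mu_2\theta},\quad\|H^\sharp-\tfrac12H\|\lesssim\min\{\theta,1\}\|H\|,\quad\int_0^\infty\|\partial_\theta\hat H\|<\infty .
\end{equation}
We have $A(\infty,0)>0$. Also $G_v'=(Q-P)/16$ on $(0,1)$, and $Q_2-P_2>0$. Hence there are constants $\theta_0>0$ and $c_1\in(0,1)$ such that for $\theta\ge\theta_0$,
\begin{equation}\label{valley}
A(\theta,\kappa)\ge2c_1\quad(|\kappa|\le c_1),\qquad G'_{v(\theta)}(0+)=-G'_{v(\theta)}(0-)\ge c_1\|H(\theta)\| .
\end{equation}

\paragraph{The depth.} Put
\[
S=\frac1{Lw^3},\qquad\Lambda^2=\frac5{16}LS^3,\qquad E(\theta)=\exp\Big(\frac\Lambda\pi\int_0^\theta\|H\|\Big),
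\]
and let $L$ be the smallest integer with $E(\infty)\le\eps^3w^{-3/2}$. Then
\begin{equation}\label{scales}
\Lambda\asymp\ell,\quad L\asymp w^{-9/2}/\ell,\quad S\asymp\ell w^{3/2},\quad LS^3\asymp\ell^2,\quad SE(\infty)\asymp\ell\eps^3 .
\end{equation}
By \eqref{H}, for some constant $c_2\in(0,1)$,
\begin{equation}\label{E}
w^{-c_2}\le E(\theta_0)\le w^{c_2}E(\infty),\qquad E(\ell/2)\asymp E(\infty).
\end{equation}
At time $t$, the quantities $v,F,A,H,H^\sharp,E$ are evaluated at $\theta=t/S$. We put $T=\ell S$ and $\rho=2\sqrt T$. By \eqref{energy}, $|e|_n\le1$ and $\Theta_t\in\cI_{\rho/2}$ for $t\le T$.

\subsection{The initialization}
Since $L\lambda_n\gtrsim\eps^{33}/S\to\infty$, the event of Lemma~\ref{lem:gram} has probability $1-o(1)$. For any deterministic function $\psi$, Bernstein's inequality and a union bound give, with probability $1-o(1)$,
\begin{equation}\label{bern}
\max_{k\le L}\Big|\sum_{l\le k}\big(\psi(b_l(0))-\EE\psi\big)\Big|\lap\sqrt{L\,\EE\psi^2}+\sup|\psi| .
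\end{equation}
We use \eqref{bern} for a bounded number of functions, none depending on the path. On the intersection of these events the rest of the proof is deterministic.

Let $\kappa_l=u_l^0(x_0)/w$. On $[-3,3]$ its density is $\frac w\pi(1+O(w^2))$. If $|\kappa_l|\le3$, then
\begin{equation}\label{kink}
u_l^0(x_k)=w(\kappa_l\pm k)+O(w^2),\qquad u_l^0(x_k')=-w\kappa_l+O(\zeta),
\end{equation}
where the sign depends only on $l$, is uniform, and is independent of $\kappa_l$. If $|\kappa_l|>3$, the five numbers $u_l^0(x_k)$ have the same sign. A direct computation gives $k_0(x_0,x_0)=\frac5{16}$ and $k_0(x_0',x_0)=-\frac14$. So on the training set
\begin{equation}\label{chi}
k_0(\cdot,x_0)=\tfrac5{16}\chi+O(w),\qquad\chi:=\one-\tfrac45\one'.
\end{equation}
Finally, let $s_l=(l-1)/L$ and $\Psi_la=\sum_k(1_{k<l}-s_l)\,a_k\phi_k\in\RR^8$.

\begin{lemma}\label{lem:init}
\begin{enumerate}
\item[(i)] For bounded $v\in V$ we have $(\Phi^*v)_l=wG_v(\kappa_l)+O(w^2)$. Moreover $\Phi$ maps $(wSG_v(\kappa_l))_l$ to $Mv+c(v)\one+c'(v)\one'+O(\eps^{11})$, where $c,c'$ are fixed linear forms.
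\item[(ii)] Each of $\one,\one'$ is within $O(w)$ of some $\Phi a$ with $\|a\|\lesssim L^{-1/2}$.
\item[(iii)] $|\Psi_l\Phi^*v|_n\lap\|\Phi^*v\|$ for all $l$ and all $v\in\RR^8$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first claim follows from \eqref{kink} if $|\kappa_l|\le3$, and from $\sum_kv_kx_k=O(w^2)$ otherwise. By \eqref{bern} and \eqref{kink}, up to $O(\eps^{11})$ the image has the value $\frac12\ip{G_v}{\sigma(\cdot+k)+\sigma(\cdot-k)}_\cH$ at $x_k$ and the value $\ip{G_v}{\sigma(-\,\cdot)}_\cH$ at every $x_k'$. The first values form an even vector whose inner product with any $\tilde v\in V$ is $\ip{G_v}{G_{\tilde v}}_\cH$. That vector is therefore $Mv$ plus a multiple of $\one$.

(ii) By \eqref{bern}, the Gram matrix of $\phi(x_0)$ and $\phi(x_0')$ has eigenvalues $\asymp L$. So a combination $a$ of these two vectors with $\|a\|\lesssim L^{-1/2}$ produces the required values at $x_0$ and $x_0'$. Within a cluster $\Phi a$ varies by $O(w)$.

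(iii) Choose a basis of $\RR^8$ that is orthonormal for $\ip\cdot{K\cdot}$. For a basis vector $v$ and an input $x$, apply \eqref{bern} to $\psi(b)=\sigma(b^Tx)\ip v{\sigma(b^T\cdot)}$. Here $\EE\psi^2\le1$ and $\sup|\psi|\le\lambda_n^{-1/2}\le\sqrt L$. The means cancel in $\Psi_l\Phi^*v$, because $\sum_k(1_{k<l}-s_l)=0$. By linearity $|\Psi_l\Phi^*v|_n\lap\sqrt L\ip v{Kv}^{1/2}$ for all $v$. Now use Lemma~\ref{lem:gram}.
\end{proof}

\subsection{Comparison with the reference model}
Let $t_*$ be the largest time in $[0,T]$ up to which
\begin{equation}\label{boot}
|y_l|\le\ell^2E\quad\text{and}\quad|u_l|\le2\qquad\text{for all $l$ and all eight inputs.}
\end{equation}
We will show that $t_*=T$. At time $t$ put $\bar a_l=S^3+\sup_{t'\le t}|a_l(t')|$, and let $D_l$ be the maximum of $|u_l-u_l^0|$ over the inputs.

\begin{lemma}\label{lem:apriori}
For $t\le t_*$,
\begin{gather}
\|\bar a\|\lap\sqrt S,\qquad\bar a_l\lap wS(1+|\kappa_l|),\qquad p_l=\Sigma_la_l+\tO(S\bar a_l+S^3),\label{ap1}\\
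|r_l|\lap SE\bar a_l,\qquad|\alpha_l-1|\lap S^2E,\qquad u_l-u_l^0=r_ly_l+\tO(S\bar a_l),\label{ap2}\\
\|D\|\lap S^{3/2}E^2,\qquad D_l\lap\eps^6w(1+|\kappa_l|).\label{ap3}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{energy}, $\|\bar a\|^2\le2LS^6+2t\int_0^t\|\dot a\|^2\lap S$. Proposition~\ref{pro:bwd} gives $|\alpha_l-1|\lap S$. So by \eqref{boot}, $|\dot a_l|\lesssim1$ and $|a_l|\lap S$. From \eqref{back} we get $\max_l|p_l|\lap S$, and then \eqref{grad} gives $\|C_l\|\lap S^2$. Using \eqref{back} again yields the expansion of $p_l$. In particular $|p_l|\lap\bar a_l$.

Integrating \eqref{grad} now gives $|r_l|\lap SE\bar a_l$ and $\|b_l-b_l(0)\|+\|C_{l-1}\|\lap S\bar a_l$. Together with $\alpha_l-1=\sum_{j\ge l}r_jp_j$ and \eqref{du}, this proves \eqref{ap2} and $D_l\lap SE^2\bar a_l$.

Finally $|\dot a_l|\lesssim w(1+|\kappa_l|)+D_l$, so $\bar a_l\lap wS(1+|\kappa_l|)+S^2E^2\bar a_l$. Since $S^2E^2\lap\eps^6$, the last term can be absorbed. The remaining claims follow.
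\end{proof}

The reference for the outer weights is $a_l^0=wSA(\theta,\kappa_l)$. For $\psi\in\RR^8$ put $h_l[\psi]=-\ip{e\psi}{p_l}$, and let $h_l=-\ip e{p_l}$.

\begin{lemma}\label{lem:lazy}
For $t\le t_*$ we have $\int_0^t|e+v|_n\lap\eps^3S$, and $|a_l-a_l^0|\lap\eps^3wS$ whenever $|\kappa_l|\le3$. Moreover, each of the vectors with entries
\[
h_l-wSH(\theta,\kappa_l),\qquad h_l[\chi]-wSH(\theta,\kappa_l),\qquad h_l[f]-wSH^\sharp(\theta,\kappa_l)
\]
has a Euclidean norm whose integral over $[0,t]$ is $\tO(\eps^3S^{3/2})$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:apriori} and \eqref{scales}, $|f-\Phi a|_n\le\|a\|\|D\|\lap\eps^6$ and
\begin{equation}\label{adot}
\|\dot a+\Phi^*e\|\lap(\sqrt LS^2E+S^{3/2}E^2)|e|_n\lap\eps^3S^{-1/2}|e|_n .
\end{equation}
Since $\partial_\theta v=-Mv$, Lemma~\ref{lem:init}(i) shows that $\Phi a^0=y^*-v+O(\eps^{11})$ up to a combination of $\one$ and $\one'$. The coefficients of this combination and their $\theta$-derivatives are bounded. We remove it with Lemma~\ref{lem:init}(ii), and obtain a curve $\tilde a$ with
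\[
\|\tilde a-a^0\|\lesssim L^{-1/2},\quad\Phi\tilde a=y^*-v+O(\eps^{11}),\quad\|\dot{\tilde a}-\Phi^*v\|\lesssim\sqrt Lw^2+\frac1{S\sqrt L}\lesssim\frac{\eps^3}{\sqrt S}.
\]
Thus $\Phi(a-\tilde a)=e+v+\tO(\eps^6)$ and $\dot a-\dot{\tilde a}=-\Phi^*(e+v)+\tO(\eps^3S^{-1/2})$. Hence
\[
\frac d{dt}\|a-\tilde a\|^2\le-|e+v|_n^2+\tO\big(\eps^{12}+\eps^3S^{-1/2}\|a-\tilde a\|\big).
\]
Integration gives $\|a-a^0\|^2+\int_0^t|e+v|_n^2\lap\eps^6S$, and the first claim follows by Cauchy--Schwarz. If $|\kappa_l|\le3$, then $\dot a_l=wG_v(\kappa_l)+\tO(w|e+v|_n+\eps^6w)$. This gives the second claim.

Up to $O(|e+v|_n+\tau)$, the vectors $-e$, $-e\chi$ and $-ef$ equal the even vectors $\tilde v=v$, $v$ and $vF$ respectively. By \eqref{ap1} and the bounds just proved, we may replace $h_l$, $h_l[\chi]$ and $h_l[f]$ by $a_l^0\ip{\tilde v}{\Sigma_l}$ within the stated error. This vanishes for $|\kappa_l|\ge2$. By \eqref{kink} and \eqref{ap3} it equals $a_l^0G'_{\tilde v}(\kappa_l)$, unless $\kappa_l$ is within $\tO(\eps^6)$ of one of $0,\pm1,\pm2$. By \eqref{bern} there are $\tO(\eps^6Lw)$ exceptional indices. They contribute a norm $\tO(wS\sqrt{\eps^6Lw})=\tO(\eps^3\sqrt S)$ at each time.
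\end{proof}

\subsection{The instability}
Let $\cG(s,s')=\min\{s,s'\}-ss'$, the Dirichlet Green function of $-\partial_s^2$ on $[0,1]$. The following lemma on a linear equation is proved in Appendix~\ref{app:ode}.

\begin{lemma}\label{lem:ode}
Let $Z$ be continuous on $[0,\theta_*]\times[0,1]$, and put $\varrho(\theta,s)=\int_0^\theta\big(Z(\theta',s)H(\theta')+sH^\sharp(\theta')\big)d\theta'\in\cH$. Suppose that
\begin{equation}\label{volterra}
Z(\theta,s)=\Lambda^2\int_0^\theta\!\!\int_0^1\cG(s,s')\ip{H(\theta')}{\varrho(\theta',s')}_\cH\,ds'd\theta'+\tO(\eps^3E(\theta)).
\end{equation}
Then $Z(\theta,s)=Y(\theta)\sin\pi s+O(\ell\sqrt E)+\tO(\eps^3E)$, where $Y>0$ and $Y\asymp E$.
\end{lemma}

\begin{proposition}\label{pro:inst}
We have $t_*=T$. For $t\le T$, on the training set,
\begin{equation}\label{profile}
y_l=\chi\,Y(\theta)\sin\pi s_l+O(\ell\sqrt E)+\tO(\eps^3E).
\end{equation}
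\end{proposition}
\begin{proof}
Let $t\le t_*$ and define
\begin{equation}\label{Z}
Z(\theta,s)=\frac5{16}L\int_0^{S\theta}\sum_j\cG(s,s_j)\,r_jh_j\,dt'.
\end{equation}
By Lemma~\ref{lem:apriori}, $\sum_j|r_jh_j|\lap S^2E$. So $Z(\theta,\cdot)$ and its Lipschitz constant are $\tO(E)$.

\emph{Step 1: the hidden states.} We have $y_l=s_lf+\Psi_la+O(\|a\|\|D\|)$, and the last term is $\tO(\eps^6)$. By \eqref{back}, $-\ip e{\alpha_{k+1}-1}=\sum_{j>k}r_jh_j$. On the first cluster $\phi_k=\phi_k(x_0)+O(w)$, and on the second $e=e+v$. Therefore
\[
\dot a_k=-(\Phi^*e)_k+\phi_k(x_0)\sum_{j>k}r_jh_j+\tO\big(S^2E(w+|e+v|_n)+D_k\big).
\]
We apply $\Psi_l$ and integrate in time. By Lemma~\ref{lem:init}(iii), \eqref{adot} and \eqref{energy}, the first term contributes $\tO(\int_0^t\|\Phi^*e\|)=\tO(\sqrt S)$. By Lemma~\ref{lem:lazy} and \eqref{ap3}, the error term contributes
\[
\tO\big(LS^3E(w+\eps^3)+\sqrt LS^{5/2}E^2\big)=\tO(\eps^3E).
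\]
For the middle term we exchange the sums over $j$ and $k$. By \eqref{bern} and \eqref{chi},
\[
\sum_{k<j}(1_{k<l}-s_l)\,\phi_k(x)\phi_k(x_0)=\tfrac5{16}L\chi(x)\cG(s_l,s_j)+\tO(Lw),
\]
and this error contributes $\tO(wE)$. Altogether
\begin{equation}\label{yZ}
y_l=s_lf+\chi Z(\theta,s_l)+\tO(\eps^3E).
\end{equation}

\emph{Step 2: a closed equation.} By \eqref{grad} and \eqref{yZ},
\[
\dot r_j=h_j[\chi]Z(\theta,s_j)+s_jh_j[f]+\tO(\eps^3E\bar a_j).
\]
By Lemma~\ref{lem:lazy}, $r$ is therefore within distance $\tO(\eps^3S^{3/2}E)$ of the vector with entries $wS^2\varrho(\theta,s_j)(\kappa_j)$. We insert this and the approximation of $h$ in \eqref{Z}. Since $\|r\|\lap S^{3/2}E$ and $\|h\|\lap\sqrt S$, we get
\[
Z(\theta,s)=\frac{\Lambda^2}{Lw}\int_0^\theta\sum_j\cG(s,s_j)\,H(\theta',\kappa_j)\,\varrho(\theta',s_j)(\kappa_j)\,d\theta'+\tO(\eps^3E).
\]
The products $H(\theta')H(\theta'')$ and $H(\theta')H^\sharp(\theta'')$ are combinations, with bounded coefficients, of finitely many fixed bounded functions $\psi$ supported in $[-2,2]$. For each of them, \eqref{bern} and summation by parts give, for all Lipschitz functions $\xi$ simultaneously,
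\[
\frac1{Lw}\sum_j\psi(\kappa_j)\xi(s_j)=\int\psi\,\frac{d\kappa}\pi\int_0^1\xi\,ds+\tO\big(w(\sup|\xi|+\operatorname{Lip}\xi)\big).
\]
So $Z$ satisfies \eqref{volterra}. Lemma~\ref{lem:ode} and \eqref{yZ} give \eqref{profile} for $t\le t_*$.

\emph{Step 3: continuation.} By \eqref{profile}, $|y_l|\lesssim\ell E$. By \eqref{ap3}, $|u_l|\le1+o(1)$. Both inequalities in \eqref{boot} are thus strict at $t_*$, which forces $t_*=T$.
\end{proof}

\subsection{The kinks leave the second cluster}
Let $J(\Theta)=\{l:|u_l(x_0';\Theta)|\le2\zeta\}$. Up to a negligible error, only these neurons contribute to $\cD f$.

\begin{lemma}\label{lem:curv}
For $\Theta\in\cI_\rho$ there are numbers $\omega_l\in[0,\zeta]$ such that $\cD f=\sum_{l\in J(\Theta)}\omega_la_l+\tO(w^{1/4})$.
\end{lemma}
\begin{proof}
For two inputs $x,x'$, write $u_l(x)-u_l(x')=b_l^T(x-x')+o_l$. By \eqref{net}, $\|o\|\le(2\rho+\rho^2)\|u(x)-u(x')\|$. Hence $\|o\|\lesssim\rho\sqrt L\|x-x'\|$. Let $\beta_l$ be the second coordinate of $b_l$, and let $u_l=u_l(x_0')$. Since $x'_{\pm1}-x_0'=(0,\mp\zeta)+O(\zeta^2)$,
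\[
\cD f=\sum_la_l\big[\sigma(u_l+\zeta\beta_l)+\sigma(u_l-\zeta\beta_l)-2\sigma(u_l)\big]+O\big(\sqrt L(\rho^2\zeta+\rho\zeta^2)\big).
\]
The bracket equals $\frac12(\zeta|\beta_l|-|u_l|)_+$, and $|\beta_l|\le2$. The error is $\tO(w^{1/4})$ by \eqref{scales}.
\end{proof}

At initialization $|J|\asymp L\zeta$. The instability reduces this number by a factor $\tO(\eps)$.

\begin{proposition}\label{pro:gap}
For $t\in[T/2,T]$ we have $|J(\Theta_t)|\lap\eps^{12}Lw$ and $|\cD e|\lap\tau$.
\end{proposition}
\begin{proof}
By \eqref{ap3}, $l\in J(\Theta_t)$ implies $|\kappa_l|\lap\eps^6$. We consider only such $l$, so that $\bar a_l\lap wS$. The number of indices with $|\kappa_l|<\eps^{12}$ is $O(\eps^{12}Lw)$, and we discard them.

\emph{Layers near the ends.} Suppose that $\sin\pi s_l<\eps^2$. By \eqref{profile}, $|y_l|\lap\eps^5/S$ on $[0,T]$. Hence $|r_l|\lap\eps^5wS$, and $D_l\lap\eps^{10}w$ by \eqref{ap2}. So $l\in J$ forces $|\kappa_l|\lap\eps^{10}$. By \eqref{bern} there are $\tO(\eps^2\cdot\eps^{10}Lw)$ such indices.

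\emph{Middle layers.} Suppose that $\sin\pi s_l\ge\eps^2$ and $\kappa_l\ge\eps^{12}$. We show that $l\notin J$. The case $\kappa_l\le-\eps^{12}$ is the same with the signs of $r_l$ and $u_l$ reversed.

Up to time $S\theta_0$ we have $|r_l|\lap wS^2E(\theta_0)$, and so $D_l\lap w^{1+c_2}$ by \eqref{E}. From then on, \eqref{valley}, Lemma~\ref{lem:lazy}, \eqref{E} and \eqref{profile} give
\[
a_l\ge c_1wS,\qquad y_l=\chi Y\sin\pi s_l+\tO(\eps^3E).
\]
In particular $y_l(x_0)$ and $-y_l(x_0')$ are positive, and are $\gtrsim\eps^2E$ and $\lesssim E$.

By \eqref{ap3}, the signs of $u_l$ at $x_{\pm1}$ and $x_{\pm2}$ never change. So as long as $u_l(x_0)>0$, we have $\ip v{\Sigma_l}=G_v'(0+)\ge c_1\|H\|$. With $c$ denoting positive constants, this gives
\[
\dot r_l=-\ip e{p_ly_l}\ge c\,\eps^2wS\|H\|E-\tO\big(wSE(\eps^3+|e+v|_n)\big).
\]
We integrate from $S\theta_0$, using $\partial_\theta E=\frac\Lambda\pi\|H\|E$. By Lemma~\ref{lem:lazy} the error integrates to $\tO(\eps^3wS^2E)$, which the main term absorbs. Thus
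\[
r_l\ge c\,\eps^2wS^2E/\Lambda-\tO\big(wS^2E(\theta_0)\big).
\]
Since $u_l^0(x_0)=-u_l^0(x_0')=w\kappa_l$, it follows from \eqref{ap2} and \eqref{E} that
\[
\min\{u_l(x_0),-u_l(x_0')\}\ge w\kappa_l+c\,\eps^4wS^2E^2/\Lambda-\tO(w^{1+c_2}).
\]
The right-hand side exceeds $w\kappa_l/2$. By continuity $u_l(x_0)$ stays positive, so the estimate holds up to time $T$. For $t\ge T/2$ the right-hand side is $\gtrsim\eps^{10}w=\zeta/\eps$, by \eqref{scales} and \eqref{E}. Hence $l\notin J$.

This proves the bound on $|J|$. Lemma~\ref{lem:curv} then gives $|\cD f|\lap\eps^{12}Lw\cdot\zeta\cdot wS=\tau$. Finally $\cD e=\cD f+2\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
\emph{The risk is small at time $T$.} For $t\in[T/2,T]$, Lemmas~\ref{lem:K} and~\ref{lem:gram} give $|e|_n\lesssim\sqrt S\|\Phi^*e\|+|\cD e|$. With \eqref{adot} and Proposition~\ref{pro:gap} we get
\[
|e|_n\lesssim\sqrt S\|\dot\Theta\|+\tO(\tau).
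\]
By \eqref{energy}, $S\frac d{dt}\hR\le-c\hR+\tO(\tau^2)$ on this interval, for a constant $c>0$. Hence
\[
\hR(\Theta_T)\le e^{-c\ell/2}+\tO(\tau^2)\lap\eps^{46}.
\]

\emph{The path then moves slowly.} Let $T'=\eps^{-67/2}S$ and $\Delta=\|\Theta_{T'}-\Theta_T\|$. By \eqref{energy},
\[
\Delta^2\le T'\hR(\Theta_T)\lap\eps^{25/2}S .
\]
In particular $\Theta_{T'}\in\cI_\rho$. Put
\[
d_l=\frac{|a_l(T')-a_l(T)|}{wS}+\frac{|u_l(x_0';\Theta_{T'})-u_l(x_0';\Theta_T)|}w .
\]
Since $\sqrt L\rho\lap1/S$, Proposition~\ref{pro:fwd} gives $\sum_ld_l^2\lap\Delta^2/(wS)^2$.

\emph{It cannot fit the second cluster.} Let $l\in J(\Theta_{T'})$. By \eqref{ap3} at time $T$, $|\kappa_l|\le2d_l+o(1)$. If $d_l\le c_1/4$, then $a_l(T)\ge c_1wS$ by \eqref{valley} and Lemma~\ref{lem:lazy}, and so $a_l(T')>0$. If $d_l>c_1/4$, then \eqref{ap1} gives $|a_l(T')|\lap wS(1+d_l)\lesssim wSd_l^2$. By Lemma~\ref{lem:curv}, at time $T'$,
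\[
\cD f\ge-\tO\Big(\frac{\zeta\Delta^2}{wS}+w^{1/4}\Big)=-\tO(\eps^{47/2})\ge-\tau .
\]
Thus $\cD e\ge\tau$ and $\hR(\Theta_{T'})\gtrsim\tau^2=\ell^{-46N}$. The risk is nonincreasing, so this bound holds for all $t\le T'$.

By Lemma~\ref{lem:K} and \eqref{scales},
\[
\ln(1/\lambda_n)\asymp\ell,\qquad L\lambda_nT'\gtrsim\eps^{-1/2}=\ell^{N/2},\qquad L\lambda_n^{3/2}\gtrsim\ell^{-1-99N/2}.
\]
The theorem follows on taking $N>2p$ sufficiently large and $q=50N$. \qed

\section{Conclusion}
For the model \eqref{net}, the depth that guarantees convergence at the kernel rate is $\lambda_n^{-3/2}$, up to logarithmic factors. Above this depth GD matches the rate of the random feature model. Slightly below it the hidden states can grow by a power of $1/\lambda_n$, and the resulting change of features can be harmful.

The lower bound concerns the rate of continuous-time GD in the worst case over training sets and activations. It does not say that GD fails to converge eventually, and a smaller depth may suffice for random data or for smooth activations. These questions remain open, as does the exact power of the logarithm.

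\appendix
\section{Proof of Lemma~\ref{lem:K}}\label{app:K}
Testing $K$ on the difference of the indicators of $x_0'$ and $x_1'$ gives $\lambda_n\lesssim\zeta^2$.

For the lower bounds put $\cN=\ip v{Kv}^{1/2}$, $X=\sum_kv_kx_k$, $X'=\sum_kv_k'x_k'$ and
\[
U(b)=\sum_kv_k|b^Tx_k|+\sum_kv_k'|b^Tx_k'| .
\]
The activation $\sigma(u)=\frac34u+\frac14|u|$ is homogeneous. So $\cN^2\asymp\EE\big(3b^T(X+X')+U(b)\big)^2$ for a standard Gaussian vector $b$. The odd and even parts are orthogonal, which gives $\|X+X'\|\lesssim\cN$ and $\EE U^2\lesssim\cN^2$. On the square $[1,2]^2$ we have $U(b)=b^T(X-X')$. Hence
\[
\|X\|+\|X'\|\lesssim\cN .
\]

Fix the second coordinate of $b$ in $[1,2]$, and view $U$ as a piecewise linear function of the first. Suppose that such a function has a slope jump $j$ at a kink, and no other kink within distance $h$. By scaling, the integral of its square over that neighborhood is $\gtrsim j^2h^3$. The kinks belonging to $x_k$ with $k\ne0$ have $|j|\asymp|v_k|$ and $h\asymp w$. Those belonging to $x'_{\pm1}$ have $|j|\asymp|v'_{\pm1}|$ and $h\asymp\zeta$. Using the bounds on $X$ and $X'$ for the central entries, we get, for all $k$,
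\[
|v_k|\lesssim w^{-3/2}\cN,\qquad|v_k'|\lesssim\zeta^{-3/2}\cN .
\]
This proves $\lambda_n\gtrsim\zeta^3$. The two coordinates of $X'$ also give
\[
|v_0'+(v_1'+v_{-1}')\cos\zeta|\lesssim\cN,\qquad|v_1'-v_{-1}'|\lesssim\cN/\zeta\le w^{-3/2}\cN .
\]
These two linear forms and $\cD$ determine $(v'_{-1},v_0',v_1')$ with a bounded inverse. This proves the second claim. \qed

\section{Proof of Lemma~\ref{lem:ode}}\label{app:ode}
Expand in the functions $\sin k\pi s$, on which $\cG$ acts as multiplication by $(k\pi)^{-2}$. Put $\Lambda_k=\Lambda/(k\pi)$. Let $Z_k$ be the coefficients of the integral term in \eqref{volterra}, and let $\xi_k$ be those of the error term. Let $R_k\in\cH$ be $\Lambda_k$ times the coefficient of $\varrho$. The coefficients of the function $s$ are $\gamma_k=2(-1)^{k+1}/(k\pi)$. With zero initial values, we have
\[
\partial_\theta Z_k=\Lambda_k\ip H{R_k}_\cH,\qquad\partial_\theta R_k=\Lambda_kZ_kH+\Lambda_k\big(\xi_kH+\gamma_kH^\sharp\big).
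\]
The homogeneous system has a generator of norm $\Lambda_k\|H\|$. Its propagator from $\theta'$ to $\theta$ therefore has norm at most $(E(\theta)/E(\theta'))^{1/k}$. By linearity we treat the sources separately.

\emph{The error term.} By Cauchy--Schwarz and Parseval, $\sum_k\Lambda_k|\xi_k(\theta')|\lap\eps^3E(\theta')$. These sources contribute $\tO(\eps^3E(\theta))$ to $\sum_k|Z_k|$.

\emph{The modes $k\ge2$.} The sources $\gamma_kH^\sharp$ contribute at most $O(\Lambda\sqrt E\sum_kk^{-2})=O(\ell\sqrt E)$.

\emph{The source $\gamma_1(H^\sharp-\frac12H)$.} By \eqref{H} and integration by parts, its contribution to $Z_1$ is at most a constant times
\[
E(\theta)\int_0^\infty\min\{\theta',1\}\frac{\Lambda_1\|H(\theta')\|}{E(\theta')}\,d\theta'\le E(\theta)\int_0^1\frac{d\theta'}{E(\theta')}.
\]
This is $o(E(\theta))$ uniformly in $\theta$, because $\Lambda\to\infty$.

\emph{The source $\frac12\gamma_1H=H/\pi$.} Its contribution to $Z_1$ is $(X-1)/\pi$, where
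\[
\partial_\theta X=\Lambda_1\ip HR_\cH,\qquad\partial_\theta R=\Lambda_1XH,\qquad X(0)=1,\quad R(0)=0 .
\]
It remains to prove that $X\asymp E$. The quantity $X^2-\|R\|^2=1$ is conserved. So $X\ge1$, and $\beta=\ip{\hat H}R_\cH/X$ lies in $(-1,1)$. We have $\beta(0)=0$ and
\begin{equation}\label{beta}
\partial_\theta\ln X=\Lambda_1\|H\|\beta,\qquad\partial_\theta\beta\ge\Lambda_1\|H\|(1-\beta^2)-\|\partial_\theta\hat H\| .
\end{equation}
Suppose that $\beta$ reaches $-1/2$. Integrating \eqref{beta} over an interval on which it passes from $0$ to $-1/2$ within $[-1/2,0]$, we get
\[
\tfrac12\le\int_0^\infty\big(\|\partial_\theta\hat H\|-\tfrac34\Lambda_1\|H\|\big)_+ .
\]
By \eqref{H} and dominated convergence, the right-hand side tends to zero as $\Lambda\to\infty$. Hence $\beta>-1/2$ for small $w$, and so $1-\beta\le2(1-\beta^2)$. Using \eqref{beta} again,
\[
0\le\ln E-\ln X=\int_0^\theta\Lambda_1\|H\|(1-\beta)\le2\Big(1+\int_0^\infty\|\partial_\theta\hat H\|\Big)\lesssim1 .
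\]
The lemma follows with $Y=X/\pi+o(E)$. \qed

\end{document}
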